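# Kernel Selection Can Be Cheaper than Training: Algorithms and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The usual way to choose among $m$ kernels is to train a predictor with each of them. We ask whether this much work is necessary. We consider i.i.d. data, a convex Lipschitz loss, and bounded kernels accessible only through evaluations. The goal is to find a kernel whose optimal risk over its unit ball is within $\epsilon$ of the best. For losses with Hölder smoothness of order $\beta\in[1,3]$, we show that $\widetilde O(m\epsilon^{-2-2/\beta})$ kernel evaluations suffice, for all kernels and distributions. For every such $\beta$ there is a loss on which all adaptive algorithms need this many in the worst case, up to logarithmic factors. The absolute loss ($\beta=1$) and the Huber loss ($\beta=2$) are examples, and for them selection costs essentially as much as training all $m$ predictors. Beyond two derivatives, selection and training separate. For the logistic loss, selection takes $\widetilde O(m\epsilon^{-8/3})$ evaluations and time, while computing even one kernel expansion with expected excess risk $\epsilon$ takes $\Omega(\epsilon^{-3})$ evaluations in the worst case.

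## Introduction

A kernel method is only as good as its kernel, and the right kernel is seldom known in advance. Cross-validation settles the matter by training one predictor per candidate. Reaching accuracy $\epsilon$ without distributional assumptions takes about $\epsilon^{-2}$ examples, so the $m$ kernel matrices have about $m\epsilon^{-4}$ entries in total.

Yang et al. (2012) proposed Online Kernel Selection (OKS) to avoid this expense. OKS updates one randomly chosen predictor per example and reads off a good kernel from a weight vector. Its guarantee requires about $m\epsilon^{-2}$ rounds, and the predictors accumulate support vectors along the way. Hence it can still take $m\epsilon^{-4}$ kernel evaluations. Like cross-validation, it finds out how good a kernel is by learning to predict with it.

This leaves open the question behind that work: *can one find the best kernel for less than it costs to train the candidates?*

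We answer this question for the worst-case number of evaluations of bounded black-box kernels, with i.i.d. data and convex Lipschitz losses. The answer depends on the order of smoothness $\beta$ of the loss. Over losses of smoothness $\beta\in[1,3]$, the optimal cost of selection is $\widetilde\Theta(m\epsilon^{-2-2/\beta})$. The worst-case cost of training stops improving at $\beta=2$, where it equals $\widetilde\Theta(\epsilon^{-3})$. Smoothness beyond the second derivative therefore makes selection polynomially cheaper than training. With the logistic loss, nearly $\epsilon^{-1/3}$ kernels can be compared for the worst-case price of training one.

## Related Work

Model selection with limited computation was studied by Agarwal et al. (2011), who divide a budget among learning procedures. Li and Liao (2023) improved the regret of OKS. These methods allocate training effort among the candidates. Our algorithm estimates each optimal risk directly, and our lower bound applies to any strategy for evaluating kernels.

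We use the cost model of Cesa-Bianchi, Mansour, and Shamir (2015), who proved lower bounds for training by means of block kernels. Fernandez, Woodruff, and Yasuda (2019) gave tight bounds for approximating the kernel ridge regression solution and for kernel $k$-means. They also noted that the optimal $k$-means cost can be cheaper to estimate than a good clustering is to find. We borrow from these papers the idea that locating an example's block is expensive. Block kernels alone do not give our selection bound, because their optimal risk can be estimated from a few blocks.

Kong and Valiant (2018) showed that the optimal risk can sometimes be estimated from fewer *examples* than learning needs. They treat the square loss under moment assumptions and a Gaussian logistic model. We count kernel evaluations instead, and allow general convex losses and arbitrary distributions. Nyström methods speed up training (Rudi, Camoriano, and Rosasco 2015; Della Vecchia et al. 2020). For a linear loss the optimal risk reduces to the norm of a mean embedding, and fast tests based on that norm exploit structure in the kernel or the data (Domingo-Enrich, Dwivedi, and Mackey 2023; Choi, Pandey, and Sarkar 2026).

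Our algorithm combines multilevel Monte Carlo (Giles 2008), a control variate as in Johnson and Zhang (2013), and the half-sample jackknife (Quenouille 1949). Bias reduction for smooth functionals is studied in general by Koltchinskii and Zhilova (2021). Our lower bound uses moment matching for the $\ell_1$ norm (Lepski, Nemirovski, and Spokoiny 1999; Cai and Low 2011) and Lindeberg's replacement argument. It hides a property behind a Hadamard transform, as Forrelation does (Aaronson and Ambainis 2015).

Our contributions are: (i) a selection algorithm with cost $\widetilde O(m\epsilon^{-2-2/\beta})$ for every convex Lipschitz loss of smoothness $\beta\in[1,3]$; (ii) a lower bound that matches it, up to logarithmic factors, for a suitable loss at every such $\beta$; (iii) the resulting separation between selection and training for $\beta>2$.

## Kernel Selection by Risk Estimation

We first fix the setting. We then present the algorithm and its cost, followed by the lower bound.

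Examples $(\mathbf x_t,y_t)$ are i.i.d. from an unknown distribution. The kernels $\kappa_1,\dots,\kappa_m$ are measurable, satisfy $\kappa_i(\mathbf x,\mathbf x)\le1$, and have separable reproducing kernel Hilbert spaces $\mathcal H_{\kappa_i}$. An algorithm may draw any number of examples and read their labels. It accesses the instances only through adaptively chosen evaluations $\kappa_i(\mathbf x_s,\mathbf x_t)$, and its *cost* is the number of evaluations. Define
$$\bar\ell(f)=\mathrm E\,\ell(f(\mathbf x),y),\qquad V_i=\min_{\|f\|_{\mathcal H_{\kappa_i}}\le1}\bar\ell(f),\qquad \Delta_i=V_i-\min_jV_j .$$
*Selection* asks for an index $i$ with $\Delta_i\le\epsilon$.

The class $\mathcal L_\beta$ consists of losses $\ell(z,y)$ that are convex and 1-Lipschitz in $z\in\mathbb R$ and satisfy the following conditions, where primes on $\ell$ denote derivatives in $z$.

- If $\beta=1$, there is no further condition.
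- If $1<\beta\le2$, then $|\ell'(z,y)-\ell'(w,y)|\le|z-w|^{\beta-1}$.
- If $2<\beta\le3$, then $\ell''\le1$ and $|\ell''(z,y)-\ell''(w,y)|\le|z-w|^{\beta-2}$.

The hinge and absolute losses lie in $\mathcal L_1$, and the Huber loss lies in $\mathcal L_2$. The logistic loss lies in every $\mathcal L_\beta$. Other radii and smoothness constants reduce to these by rescaling. Subtracting $\ell(0,y)$ changes no gap or excess risk, so the upper bounds assume $\ell(0,y)=0$. The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide powers of $\log(1/\epsilon)$, and $\epsilon\le1/2$ throughout.

### A General Algorithm and its Cost

Algorithm 1 estimates the optimal risk $V$ of one kernel $\kappa$. Write $\phi(\mathbf x)=\kappa(\mathbf x,\cdot)$, and let $\widehat{\mathrm E}_r$ denote an average over $r$ fresh examples. Define the Bregman divergence
$$D(z,w;y)=\ell(z,y)-\ell(w,y)-\ell'(w,y)(z-w).$$
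Set $h=\epsilon^{1/\beta}$ and $\Lambda=C_0\log(1/\epsilon)$, with $C_0$ a large absolute constant. Let $k_0$ and $n$ be the least powers of two satisfying
$$k_0\ge 2\Lambda/h^2,\qquad n\ge\Lambda^2/(\epsilon h).$$
Put $J=\log_2(n/k_0)\ge1$, $k_j=2^jk_0$ and $n_j=n^2/k_j$. Then $n_0\ge\epsilon^{-2}$ and $n_J=k_J=n$.

> **Algorithm 1: Estimation of the Optimal Risk**
>
> 1. Draw landmark instances $\mathbf w_1,\dots,\mathbf w_{n/2}$. For $0\le j<J$, let $S_j=\sum_{t\le k_j}\phi(\mathbf w_t)\otimes\phi(\mathbf w_t)$ and $P_j=S_j(S_j+\Lambda I)^{-1}$. Let $P_J=I$.
> 2. Run $n$ steps of projected stochastic gradient descent on the unit ball, starting at $0$ with step size $n^{-1/2}$. Let $\tilde g$ be the average iterate. Set $g=P_0\tilde g$ and $a(\mathbf x,y)=\ell'(g(\mathbf x),y)$.
> 3. Compute $\hat c=\widehat{\mathrm E}_{n_0}[\ell(g(\mathbf x),y)-a\,g(\mathbf x)]$ and $\hat b_0=P_0\widehat{\mathrm E}_{n_0}[a\phi]$. Define $F(f)=\hat c+\widehat{\mathrm E}_n\,D(f(\mathbf x),g(\mathbf x);y)$.
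> 4. For $s=1,2$, independently compute $b_s=\hat b_0+\sum_{j=1}^J(P_j-P_{j-1})\widehat{\mathrm E}_{n_j}[a\phi]$.
> 5. Define $\Phi_\lambda(b)=\min_{f\in\mathcal H_\kappa}\big\{F(f)+\langle b,f\rangle+\frac\lambda2(\|f\|^2-1)\big\}$ and
> $$\widehat\Phi_\lambda=2\Phi_\lambda\Big(\frac{b_1+b_2}2\Big)-\frac{\Phi_\lambda(b_1)+\Phi_\lambda(b_2)}2 .$$
> 6. Output $\widehat V=\max_\lambda\widehat\Phi_\lambda$, where $\lambda$ ranges over the multiples of $\epsilon$ in $[\epsilon,5]$.

The steps have the following roles.

- **Steps 2 and 3** use a rough predictor $g$ to split the risk as
$$\bar\ell(f)=\mathrm E[\ell(g(\mathbf x),y)-a\,g(\mathbf x)]+\mathrm E\,D(f(\mathbf x),g(\mathbf x);y)+\langle \mathrm E[a\phi],f\rangle. \tag{1}$$
The middle term has small variance at the optimum, so $n$ examples suffice for it.
- **Step 4** estimates the linear term. Levels with few landmarks get many examples, and levels with many landmarks get few. The error may be much larger than $\epsilon$ in norm, but it is small in every fixed direction.
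- **Steps 5 and 6** impose the norm constraint through a multiplier and cancel the quadratic effect of this error.

**Theorem 1.** *Let $1<\beta\le3$ and $\ell\in\mathcal L_\beta$. For every kernel and distribution, Algorithm 1 uses $\widetilde O(\epsilon^{-2})$ examples and $\widetilde O(\epsilon^{-2-2/\beta})$ kernel evaluations, and $|\widehat V-V|=O(\epsilon)$ with probability at least $0.9$.*

*For $\beta\ge2$, a variant with error $O(\epsilon\log(1/\epsilon))$ also runs in time $\widetilde O(\epsilon^{-2-2/\beta})$, when arithmetic operations and evaluations of $\kappa,\ell,\ell'$ take unit time.*

The proof is in the appendix, and the exponent has a simple explanation. With $Q$ evaluations, Step 4 has error about $Q^{-1/2}$ in each direction. At regularization $\lambda\ge\epsilon$, this moves each prediction by at most about $h=1/(\epsilon\sqrt Q)$. A predictor may lose $h^2$ from such noise, however smooth the loss is. The estimate of $V$ cancels the quadratic term and loses only $h^\beta$.

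The estimator gives a selection rule that spends little on poor kernels.

**Corollary 2.** *Let $1\le\beta\le3$, $\ell\in\mathcal L_\beta$ and $\delta\in(0,1/2]$. There is an algorithm that, with probability at least $1-\delta$, selects a kernel with $\Delta_i\le\epsilon$ at cost*
$$\widetilde O\Big(\log\frac m\delta\,\sum_{i=1}^m\max(\Delta_i,\epsilon)^{-2-2/\beta}\Big).$$
*Its cost never exceeds $\widetilde O(m\epsilon^{-2-2/\beta}\log(m/\delta))$. For $\beta\ge2$ its running time obeys the same bounds.*

*Proof.* For $\beta>1$, use the estimator of Theorem 1 with a rescaled accuracy. For $\beta=1$, use the minimum empirical risk on $O(\epsilon^{-2})$ examples. This is accurate because the expected uniform deviation over the unit ball on $r$ examples is $O(r^{-1/2})$ (Bartlett and Mendelson 2002).

We apply successive elimination (Even-Dar, Mannor, and Mansour 2006) for $r_*=\lceil\log_2(4/\epsilon)\rceil$ rounds. In round $r$, estimate each surviving $V_i$ to accuracy $2^{-r}$ by a median of $O(\log(mr_*/\delta))$ runs. Discard every kernel whose estimate exceeds the smallest by more than $2\cdot2^{-r}$.

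With probability at least $1-\delta$, all estimates are accurate. Then a best kernel is never discarded, and each survivor of round $r$ has $\Delta_i\le4\cdot2^{-r}$. Any final survivor is therefore a valid output. The cost of each kernel is a geometric sum over the rounds it enters, which gives both bounds. □

### A Matching Lower Bound

We say that $\ell$ has a *kink of order $\beta$* if two conditions hold. First, for some label $y_*$, the function $\ell(\cdot,y_*)$ is affine on $[-1,1]$ with slope $a_*\ne0$. Second, for some $c_*>0$ and every $\tau\in[0,1]$, there is a label $y_\tau$ with
$$\ell(z,y_\tau)+\ell(-z,y_\tau)-2\ell(0,y_\tau)=c_*(|z|-\tau)_+^\beta\qquad(|z|\le1).$$

The absolute loss has a kink of order 1, with $y_\tau=\tau$ and $y_*=1$. The Huber loss with threshold 1 has a kink of order 2, with $y_\tau=1+\tau$ and $y_*=2$.

For any $\beta\in(1,3]$, let $\rho$ be convex, equal to $t_+^\beta$ for $t\le1$, smooth for $t>0$, and affine for $t\ge2$. A small multiple of $\rho(z-y)$ lies in $\mathcal L_\beta$ and has a kink of order $\beta$, with $y_\tau=\tau$ and $y_*=-3$.

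**Theorem 3.** *Let $\ell$ have a kink of order $\beta\in[1,3]$, let $m\ge2$, and let $\epsilon$ be sufficiently small in terms of $\ell$. Suppose an algorithm makes at most $Q$ kernel evaluations and, on every instance, selects a kernel with $\Delta_i\le\epsilon$ with probability at least $2/3$. Then*
$$Q=\widetilde\Omega\big(m\,\epsilon^{-2-2/\beta}\big).$$

In the hard instance, the optimal risk encodes the $\ell_1$ norm of a hidden vector $u\in\mathbb R^N$. It takes about $N$ evaluations to obtain one noisy bit about the Hadamard transform of $u$. Each bit says equally little about every coordinate of $u$, so adaptivity does not help.

The transform is implemented by examples with sparse features, arranged as a butterfly network. Sparsity matters here, because dense features would let the algorithm obtain the noisy bits cheaply.

## Comparison with Training

By *training* we mean computing, for one kernel, the coefficients of an expansion $f=\sum_t\alpha_t\kappa(\mathbf x_t,\cdot)$ with $\mathrm E\,\bar\ell(f)\le V+\epsilon$. The norm and length of the expansion are unrestricted, and later predictions are not charged. The next proposition gives the benchmark. Its lower bound adapts the block-kernel arguments cited above.

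**Proposition 4.** *For $\ell\in\mathcal L_\beta$, training is possible at cost $\widetilde O(\epsilon^{-2-2/\min(\beta,2)})$. For the logistic loss, every training algorithm has worst-case cost $\Omega(\epsilon^{-3})$.*

Table 1: Worst-case kernel evaluations at constant confidence, omitting a factor $\log m$ in the upper bounds for selection.

| Loss | Selecting among $m$ kernels | Training one predictor |
|---|---|---|
| Absolute | $\widetilde\Theta(m\epsilon^{-4})$ | $\widetilde O(\epsilon^{-4})$ |
| Huber | $\widetilde\Theta(m\epsilon^{-3})$ | $\widetilde O(\epsilon^{-3})$ |
| Worst case over $\mathcal L_\beta$, $1\le\beta\le2$ | $\widetilde\Theta(m\epsilon^{-2-2/\beta})$ | $\widetilde O(\epsilon^{-2-2/\beta})$ |
| Worst case over $\mathcal L_\beta$, $2<\beta\le3$ | $\widetilde\Theta(m\epsilon^{-2-2/\beta})$ | $\widetilde\Theta(\epsilon^{-3})$ |
| Logistic | $\widetilde O(m\epsilon^{-8/3})$ | $\widetilde\Theta(\epsilon^{-3})$ |

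In the worst case over $\mathcal L_\beta$, selection is thus polynomially cheaper per kernel than training exactly when $\beta>2$. For the logistic loss, selecting first and then training the winner costs $\widetilde O(m\epsilon^{-8/3}\log m+\epsilon^{-3})$. When $m\le\epsilon^{-1/3}$, this matches the cost of training with the best kernel known in advance, up to logarithmic factors.

## Conclusions

We determined the worst-case cost of kernel selection, up to logarithmic factors, over convex Lipschitz losses of each smoothness order from 1 to 3. Above order 2, an optimal risk can be estimated for less than it costs to attain it.

Our selection lower bound requires a kink, so we have not shown that the exponent $8/3$ is optimal for the logistic loss itself. The lower bounds also concern black-box kernels, and particular kernel families may admit faster methods. The practical performance of the estimator remains to be tested.

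## Appendix

### Proof of Theorem 1

Since $\log n=O(\log(1/\epsilon)+\log\Lambda)$, a large $C_0$ ensures that $\Lambda\ge\max(30,J)$ and that each union bound below fails with probability at most $0.01$. Write $\|v\|_{L^2}^2=\mathrm E\,v(\mathbf x)^2$.

**Cost.** For $j<J$, let $K_j$ be the Gram matrix of the first $k_j$ landmarks. Then
$$P_jv=\sum_{t\le k_j}\alpha_t\phi(\mathbf w_t),\qquad \alpha=(K_j+\Lambda I)^{-1}\big(v(\mathbf w_t)\big)_{t\le k_j}. \tag{2}$$
Step 2 costs $O(n^2)$, and each evaluation of $g$ costs $k_0$. Level $j$ therefore costs $O(n_jk_j)=O(n^2)$.

The problems in Step 5 involve only the landmarks, the $n$ examples defining $F$, and the $2n$ examples of level $J$. Their joint Gram matrix costs $O(n^2)$. The total is $O(Jn^2)=\widetilde O(\epsilon^{-2}h^{-2})$ evaluations on $O(n_0)=\widetilde O(\epsilon^{-2})$ examples.

**Lemma 5.** *Let $S=\sum_{t\le k}\phi(\mathbf w_t)\otimes\phi(\mathbf w_t)$ for $k$ i.i.d. instances, and let $P=S(S+\Lambda I)^{-1}$. There is an absolute constant $C_1$ such that, if $\Lambda\ge C_1\log(2k/\delta)$, then with probability at least $1-\delta$,*
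$$\|(I-P)v\|_{L^2}^2\le\frac{2\Lambda}k\|v\|^2\quad\text{for all }v.$$

*Proof.* Let $\Sigma=\mathrm E[\phi\otimes\phi]$. Under the stated condition, $k\Sigma\preceq2S+\Lambda I$ with probability at least $1-\delta$. This is a standard consequence of the operator Bernstein inequality (Tropp 2015; Rudi, Camoriano, and Rosasco 2015). Since $I-P=\Lambda(S+\Lambda I)^{-1}$,
$$(I-P)\Sigma(I-P)\preceq\frac{2\Lambda^2}k(S+\Lambda I)^{-1}\preceq\frac{2\Lambda}kI.\qquad\square$$

We condition on this conclusion for $P_0,\dots,P_{J-1}$. It holds trivially for $P_J$. Define
$$b^\circ=\hat b_0+(I-P_0)\mathrm E[a\phi],\qquad R(f)=F(f)+\langle b^\circ,f\rangle,\qquad W=\min_{\|f\|\le1}R(f).$$
We show first that $W$ is close to $V$, and then that $\widehat V$ is close to $W$.

**Lemma 6.** *With probability at least $0.97$, $|W-V|=O(\epsilon)$.*

*Proof.* Let $f^*$ attain $V$. Then
$$\langle\nabla\bar\ell(f^*),f-f^*\rangle\ge0\qquad\text{whenever }\|f\|\le1. \tag{3}$$
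The descent in Step 2 has regret at most $\sqrt n$ (Zinkevich 2003), so $\mathrm E\,\bar\ell(\tilde g)-V\le n^{-1/2}$. By (3) and Markov's inequality, with probability at least $0.99$,
$$\mathrm E_{\mathbf x,y}\,D(\tilde g(\mathbf x),f^*(\mathbf x);y)\le\bar\ell(\tilde g)-V\le100\,h^{(\beta+1)/2}.$$
Condition on this event.

The derivative $\ell'$ is Hölder of order $\alpha=\min(\beta-1,1)$. Let $d=|\ell'(z,y)-\ell'(w,y)|$. Moving $z$ downhill by $t$ in the nonnegative function $D(\cdot,w;y)$ gives $D(z,w;y)\ge td-t^{1+\alpha}$. The choice $t=(d/2)^{1/\alpha}$ yields $D(z,w;y)\ge(d/2)^{1+1/\alpha}$.

Put $\xi=\ell'(f^*(\mathbf x),y)-a(\mathbf x,y)$, and compare both terms with $\ell'(\tilde g(\mathbf x),y)$. Lemma 5 gives $\|\tilde g-g\|_{L^2}\le h$. Jensen's inequality then yields
$$\mathrm E\,\xi^2=O\big(h^{(\beta+1)\alpha/(1+\alpha)}+h^{2\alpha}\big)=O(h^{\beta-1}),$$
because both exponents are at least $\beta-1$ when $\beta\le3$. Hence $\mathrm E\,\xi^2/n=O(\epsilon^2)$.

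Convexity gives $0\le D(f^*(\mathbf x),g(\mathbf x);y)\le2|\xi|$. By (1), $R(f^*)-V$ is the sum of the sampling errors of $\hat c$, of $\langle\hat b_0,f^*\rangle$, and of the average of this divergence. Similarly,
$$\nabla R(f^*)-\nabla\bar\ell(f^*)=\big(\hat b_0-P_0\mathrm E[a\phi]\big)+(\widehat{\mathrm E}_n-\mathrm E)[\xi\phi].$$
Both errors have second moment $O(1/n_0+\mathrm E\,\xi^2/n)=O(\epsilon^2)$, so both are $O(\epsilon)$ with probability at least $0.98$.

On that event, $W\le R(f^*)\le V+O(\epsilon)$. For any $f$ in the unit ball, convexity of $R$ and (3) give
$$R(f)\ge R(f^*)-2\|\nabla R(f^*)-\nabla\bar\ell(f^*)\|\ge V-O(\epsilon).\qquad\square$$

From now on, condition on Steps 1–3. The errors $\zeta_s=b_s-b^\circ$, $s=1,2$, are independent and centered.

**Lemma 7.** *We have $\mathrm E\|\zeta_s\|^2\le2/n$. For each fixed $v$, with probability at least $1-2e^{-\Lambda}$,*
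$$|\langle\zeta_s,v\rangle|\le\epsilon h\|v\|.$$

*Proof.* Since $0\preceq P_j\preceq I$, we have $\|P_j-P_{j-1}\|\le1$. Thus $\mathrm E\|\zeta_s\|^2\le\sum_j1/n_j\le2/n$.

Take $\|v\|=1$. By Lemma 5, $\|(P_j-P_{j-1})v\|_{L^2}^2\le12\Lambda/k_j$. So $\langle\zeta_s,v\rangle$ is a sum of independent centered terms, each bounded by $2/n$, with total variance at most
$$\sum_{j=1}^J\frac{12\Lambda}{k_jn_j}\le\frac{12\Lambda^2}{n^2}.$$
With the stated probability, Bernstein's inequality bounds its absolute value by $(\sqrt{24\Lambda^3}+4\Lambda/3)/n\le\Lambda^2/n\le\epsilon h$. □

The next lemma is the main step. It expands the optimal value under a perturbation that need not be small in norm.

Let $(\mathbf x_t,y_t)$, $t\le n$, be the examples defining $F$, and let $f_\lambda$ attain $\Phi_\lambda(b^\circ)$. Set $\omega_t=0$ if $\beta\le2$, and $\omega_t=(\ell''(f_\lambda(\mathbf x_t),y_t)-h^{\beta-2})_+$ otherwise. Define
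$$M_\lambda=\lambda I+\frac1n\sum_t\omega_t\,\phi(\mathbf x_t)\otimes\phi(\mathbf x_t).$$
Neither $f_\lambda$ nor $M_\lambda$ depends on Step 4.

**Lemma 8.** *If $|\langle\zeta,M_\lambda^{-1}\phi(\mathbf x_t)\rangle|\le h$ for all $t\le n$, then*
$$0\le\Phi_\lambda(b^\circ+\zeta)-\Phi_\lambda(b^\circ)-\langle\zeta,f_\lambda\rangle+\tfrac12\langle\zeta,M_\lambda^{-1}\zeta\rangle\le\epsilon .$$

*Proof.* Put $D_t(v)=D(f_\lambda(\mathbf x_t)+v,f_\lambda(\mathbf x_t);y_t)$. We claim that for $|u|\le h$ and all $v\in\mathbb R$,
$$D_t(u)\le\tfrac12\omega_tu^2+\epsilon,\qquad D_t(v)\ge\omega_tuv-\tfrac12\omega_tu^2. \tag{4}$$
For $\beta\le2$, this follows from $0\le D_t(v)\le|v|^\beta$.

For $\beta>2$, we have $\omega_t\le D_t''\le\omega_t+2h^{\beta-2}$ on $[-h,h]$, which gives the first inequality. Also $D_t''\ge0$ everywhere. Hence $D_t$ dominates the convex function that equals $\omega_tv^2/2$ on $[-h,h]$ and continues along its tangents outside. The tangent of that function at $u$ gives the second inequality.

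By the first-order condition at $f_\lambda$,
$$\Phi_\lambda(b^\circ+\zeta)-\Phi_\lambda(b^\circ)-\langle\zeta,f_\lambda\rangle=\min_w\Big\{\frac1n\sum_tD_t(w(\mathbf x_t))+\frac\lambda2\|w\|^2+\langle\zeta,w\rangle\Big\}.$$
Let $w_0=-M_\lambda^{-1}\zeta$, so that $|w_0(\mathbf x_t)|\le h$ for all $t$. Substituting $w=w_0$ and using the first part of (4) proves the upper bound.

For the lower bound, use the second part of (4) with $u=w_0(\mathbf x_t)$, together with $\frac12\|w\|^2\ge\langle w_0,w\rangle-\frac12\|w_0\|^2$. The objective is then at least
$$\langle M_\lambda w_0+\zeta,w\rangle-\tfrac12\langle w_0,M_\lambda w_0\rangle=-\tfrac12\langle\zeta,M_\lambda^{-1}\zeta\rangle.\qquad\square$$

**Accuracy.** For every grid point $\lambda$, apply Lemma 7 to both $\zeta_1$ and $\zeta_2$, with $v=f_\lambda$ and with each $v=M_\lambda^{-1}\phi(\mathbf x_t)$. Conditionally on $\zeta_2$, apply it also to $\zeta_1$ with $v=M_\lambda^{-1}\zeta_2$. All these bounds hold with probability at least $0.99$. By Markov's inequality, $\|\zeta_2\|\le10\sqrt{\epsilon h}$ with probability at least $0.99$.

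Since $\|M_\lambda^{-1}\|\le1/\epsilon$, Lemma 8 applies to $\zeta_1$, $\zeta_2$ and $\bar\zeta=(\zeta_1+\zeta_2)/2$. The terms $\langle\zeta_s,M_\lambda^{-1}\zeta_s\rangle$ cancel in $\widehat\Phi_\lambda$, leaving
$$\Big|\widehat\Phi_\lambda-\Phi_\lambda(b^\circ)-\langle\bar\zeta,f_\lambda\rangle+\tfrac12\langle\zeta_1,M_\lambda^{-1}\zeta_2\rangle\Big|\le2\epsilon .$$
Because $\beta\le3$, we have $h^3\le\epsilon$. The cross term therefore satisfies
$$|\langle\zeta_1,M_\lambda^{-1}\zeta_2\rangle|\le h\|\zeta_2\|\le10\sqrt{\epsilon h^3}\le10\epsilon.$$

Let $f^\circ$ attain $W$, and put $G(\lambda)=W-\Phi_\lambda(b^\circ)$. Strong convexity gives $G(\lambda)\ge\frac\lambda2\|f_\lambda-f^\circ\|^2\ge0$. Hence
$$|\langle\bar\zeta,f_\lambda\rangle|\le\epsilon h\,(1+\|f_\lambda-f^\circ\|)\le\tfrac32\epsilon+h^2G(\lambda).$$
Combining these bounds, at every grid point
$$|\widehat\Phi_\lambda-W+G(\lambda)|\le9\epsilon+h^2G(\lambda). \tag{5}$$
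In particular, $\widehat V\le W+9\epsilon$.

The problem defining $W$ has a Lagrange multiplier $\lambda^*\in[0,4]$, since $\|\nabla R\|\le4$. Choose a grid point $\lambda\in[\lambda^*,\lambda^*+\epsilon]$. Raising the multiplier from $\lambda^*$ to $\lambda$ lowers the Lagrangian by at most $\epsilon/2$, so $G(\lambda)\le\epsilon/2$. Then (5) gives $\widehat V\ge W-10\epsilon$. Together with Lemma 6, this proves $|\widehat V-V|=O(\epsilon)$. The failure probabilities sum to at most $0.06$.

**Running time for $\beta\ge2$.** We may assume $\epsilon$ is small. Three operations need fast implementations.

First, we solve the systems (2) by randomized coordinate descent. For a positive definite matrix $A$, each step contracts the expected squared $A$-norm error by the factor $1-\lambda_{\min}(A)/\operatorname{tr}A$ (Leventhal and Lewis 2010). Here this factor is at most $1-1/(2k_j)$, and a step takes time $O(k_j)$. So accuracy $\epsilon^3$ in $\mathcal H_\kappa$ takes time $\widetilde O(k_j^2)$. Such an error in $g$ changes only constants in Lemma 6. Such errors in $b_s$ change $\Phi_\lambda$ by $O(\epsilon)$, since its minimizers have norm $\widetilde O(1/\epsilon)$.

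Second, the objective defining $\Phi_\lambda$ is a $\lambda$-strongly convex average of $n$ convex $O(1)$-smooth functions. SVRG reaches accuracy $\epsilon$ with $\widetilde O(n+1/\lambda)=\widetilde O(n)$ component gradients (Johnson and Zhang 2013). Each takes time $O(n)$ given the Gram matrix. Logarithmically longer runs make the total failure probability of both solvers at most $0.01$.

Third, we replace the scan over $\lambda$ by ternary search. Compare two grid points $\lambda_1<\lambda_2$ that cut the current interval into near-thirds, with the middle part longest. If $\widehat\Phi_{\lambda_1}\le\widehat\Phi_{\lambda_2}$, discard the points to the left of $\lambda_1$; the other case is symmetric. By (5), $G(\lambda_1)\ge(1-2h^2)G(\lambda_2)-O(\epsilon)$. The function $G$ is convex, so every discarded $\lambda$ has
$$G(\lambda)\ge G(\lambda_1)-\big(G(\lambda_2)-G(\lambda_1)\big)_+\ge(1-4h^2)G(\lambda_2)-O(\epsilon).$$
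Each step thus raises the minimum of $G$ over the remaining points by at most a factor $1+O(h^2)$ and an additive $O(\epsilon)$. After $O(\log(1/\epsilon))$ steps, at most three points remain and this minimum is $O(\epsilon\log(1/\epsilon))$. By (5), the largest $\widehat\Phi_\lambda$ among them has the claimed error. The total time is $\widetilde O(n^2)$. □

### Proof of Theorem 3

Both lower bounds use linear kernels with two kinds of examples. Fix an even $N$, orthonormal vectors $e_1,\dots,e_N$, and $\theta\in[-1,1]^N$.

- A *signal* example has feature $\sigma e_A$. Its address $A$ is uniform on $[N]$, and its sign $\sigma\in\{\pm1\}$ has conditional mean $\theta_A$.
- A *public* example has a feature whose law does not depend on $\theta$. This feature is orthogonal to all but at most one of $e_1,\dots,e_N$.

We help the algorithm by revealing the kind of each example and all public features. We also *open* a signal example, revealing its address and sign, once it takes part in a nonzero off-diagonal evaluation or in $N/2$ evaluations.

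**Lemma 9.** *The expected number of opened examples is at most $8/N$ times the expected number of evaluations. Given the kinds, addresses, public features and the algorithm's coins, the run is determined by the opened signs. Each of these is a fresh sign with mean $\theta_A$, at an address $A$ determined by the earlier signs.*

*Proof.* Consider an off-diagonal evaluation involving an unopened example. Condition on the history and on the features of all other examples. Each earlier zero answer excludes at most one address, so the address of this example is uniform on at least $N/2$ values. The answer is therefore nonzero with probability at most $2/N$, in which case at most two examples are opened. Moreover, $Q$ evaluations can bring at most $4Q/N$ examples to the threshold $N/2$. This proves the first claim.

For the second claim, whether an answer is zero depends only on addresses and public features. A nonzero answer involves no unopened sign. □

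**The instance.** Let $N=2^L$; asymptotic notation below refers to $L\to\infty$. Index coordinates by $L$-bit strings, and let $B_t$ apply the matrix $\frac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix}$ to bit $t$. The matrices $H_t=B_t\cdots B_1$ are orthogonal, and $H=H_L$ has entries $\pm N^{-1/2}$.

The feature space has orthonormal basis $e^t_j$, for $0\le t\le L$ and $j\in[N]$. We write $f=(f^0,\dots,f^L)$. Set
$$\tau=\frac1{\sqrt{(L+1)N}},\qquad \eta=\frac\tau{L^4},\qquad\gamma=\frac{c_*2^{-\beta/2}\,\eta^{\beta-1}}{2|a_*|L^2}.$$
For large $L$, we have $\gamma(L+1)\le1/2$. Given $u\in[-1,1]^N$, let $\theta$ be $\gamma Hu$ with its entries clipped to $[-1/2,1/2]$.

An example has one of three equally likely types. In the first two, the indices and the sign $\pm$ are uniform.

1. The label is $y_\tau$ and the feature is $\pm e^0_j$.
2. The label is $y_0$ and the feature is $\pm\big(e^t_j-\sum_l(B_t)_{jl}e^{t-1}_l\big)/\sqrt2$, where $t\in[L]$.
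3. The label is $y_*$ and the feature is the signal $\sigma e^L_A$.

All features have norm one. Types 1 and 2 are public with respect to $e_j=e_j^L$.

**Lemma 10.** *Suppose $\|H_tu\|_\infty\le L$ for all $t\in[L]$. Then the optimal risk satisfies*
$$V=\bar\ell(0)-\frac{|a_*|\gamma\tau}3\Big(\frac{\|u\|_1}N+\vartheta\Big),\qquad0\le\vartheta\le\frac2{L^2}.$$

*Proof.* No clipping occurs. With $r^t=f^t-B_tf^{t-1}$ and $d_j=(|f^0_j|-\tau)_+$, every $f$ in the unit ball has
$$3N\big(\bar\ell(f)-\bar\ell(0)\big)=\frac{c_*}2\sum_jd_j^\beta+\frac{c_*2^{-\beta/2}}{2L}\sum_{t,j}|r^t_j|^\beta+a_*\gamma\langle Hu,f^L\rangle. \tag{6}$$
Take $f^0=-\tau\operatorname{sign}(a_*u)$ and $f^t=H_tf^0$. This point lies in the unit ball and makes both sums vanish, which shows $\vartheta\ge0$.

For a general $f$, we have $\langle Hu,f^L\rangle=\langle u,f^0\rangle+\sum_t\langle H_tu,r^t\rangle$. Hence
$$|\langle Hu,f^L\rangle|\le\tau\|u\|_1+\sum_jd_j+L\sum_{t,j}|r^t_j|.$$
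Use the inequality $x^\beta\ge\eta^{\beta-1}(x-\eta)_+$ for $x\ge0$. By the choice of $\gamma$, the first two terms on the right of (6) are together at least
$$|a_*|\gamma\sum_j(d_j-\eta)+|a_*|\gamma L\sum_{t,j}(|r^t_j|-\eta).$$
Thus (6) is at least $-|a_*|\gamma\big(\tau\|u\|_1+N\eta(1+L^2)\big)$, which shows $\vartheta\le2/L^2$. □

**Two priors.** Let $K=2L$. Take $K$ independent uniform signs, with sum $Z$ and product $\chi$. Consider the two conditional laws of $Z/K$ given $\chi=\pm1$. Both are symmetric and supported on $[-1,1]$. They have the same moments of orders below $K$, since $\mathrm E[Z^k\chi]=0$ for $k<K$.

Let $Z'$ be the sum of the first $K-2$ signs. It is even, so
$$\tfrac14\big(|Z'+2|+|Z'-2|-2|Z'|\big)=\mathbf 1[Z'=0].$$
The product of the first $K-2$ signs is constant on the event $Z'=0$. Averaging over the last two signs therefore gives $\big|\mathrm E[|Z|\chi]\big|=\Pr(Z'=0)\ge(2K)^{-1/2}$. So the mean absolute values of the two laws differ by at least $K^{-3/2}$. Call the law with the larger one $\nu_1$, and the other $\nu_0$.

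**Lemma 11.** *Suppose a procedure adaptively chooses at most $n_*=\lfloor N/(64\gamma^2)\rfloor$ addresses $A_s$, and receives for each a fresh sign $\sigma_s$ with mean $\theta_{A_s}$. The laws of its observations under $u\sim\nu_0^N$ and $u\sim\nu_1^N$ have total variation distance $o(1)$, uniformly over procedures.*

*Proof.* We change the coordinates of $u$ from $\nu_0$ to $\nu_1$ one at a time. At coordinate $l$, condition on the other coordinates, and let $u^0$ be $u$ with $u_l$ replaced by zero. By Hoeffding's inequality, $\|Hu^0\|_\infty\le L$ except with probability $2Ne^{-L^2/2}$. On this event, no value of $u_l$ causes clipping.

The likelihood ratio of the observations under $u$ to those under $u^0$ is
$$\prod_s(1+u_l\xi_s),\qquad\xi_s=\frac{\sigma_s\gamma H_{A_sl}}{1+\sigma_s\gamma(Hu^0)_{A_s}}.$$
Under $u^0$, the $\xi_s$ are martingale differences with $|\xi_s|\le2\gamma/\sqrt N$, whichever addresses are chosen. For complex $w$ with $|w|=4$, it follows that
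$$\mathrm E_{u^0}\Big|\prod_s(1+w\xi_s)\Big|^2\le(1+64\gamma^2/N)^{n_*}\le e .$$
Write this product as $\sum_kX_kw^k$. Averaging over the circle gives $\sum_k16^k\,\mathrm E_{u^0}X_k^2\le e$, and so $\mathrm E_{u^0}|X_k|\le\sqrt e\,4^{-k}$.

When we average $u_l$ over $\nu_0$ and over $\nu_1$, the terms with $k<K$ agree. The two mixtures are therefore within $\sum_{k\ge K}\sqrt e\,4^{-k}\le3N^{-4}$ in total variation. Summing over $l$ gives the bound $3N^{-3}+2N^2e^{-L^2/2}=o(1)$. □

**From one kernel to $m$.** For $b\in\{0,1\}$, let $\mu_b$ be $\nu_b^N$ conditioned on two events: the hypothesis of Lemma 10 holds, and $\|u\|_1/N$ is within $L^{-2}$ of its mean. By Hoeffding's inequality, these events have probability $1-o(1)$. So Lemma 11 also holds for $\mu_0$ and $\mu_1$.

By Lemma 10, every instance from $\mu_1$ has smaller optimal risk than every instance from $\mu_0$, by at least
$$\Gamma_L=\frac{|a_*|\gamma\tau}3\Big((2L)^{-3/2}-4L^{-2}\Big)\ge N^{-\beta/2}L^{-O(1)}.$$
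Choose the largest $L$ with $\Gamma_L>\epsilon$. Then $N=\widetilde\Omega(\epsilon^{-2/\beta})$.

Now give each example one type, and hence one label, together with $m$ features drawn independently given the type. The $i$th feature uses its own hidden vector, and $\kappa_i$ is the inner product of the $i$th features.

Under $\Pr_0$, all hidden vectors are drawn independently from $\mu_0$. Under $\Pr_i$, the $i$th is drawn from $\mu_1$ instead, so that $i$ is the only valid output. When we study kernel $i$, the features of the other kernels can be treated as coins.

Let $O_i$ count the examples opened for kernel $i$. Lemma 9 gives $\sum_i\mathrm E_0O_i\le8Q/N$. Whether the algorithm outputs $i$ or has $O_i>n_*$ can be decided from at most $n_*$ opened signs of kernel $i$. By Lemmas 9 and 11,
$$\Pr\nolimits_i(\text{output }i)\le\Pr\nolimits_0(\text{output }i)+\Pr\nolimits_0(O_i>n_*)+o(1).$$
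Averaging over $i$ and using Markov's inequality gives
$$\frac23\le\frac1m+\frac{8Q}{mNn_*}+o(1).$$
Since $m\ge2$ and $\gamma^{-2}=\Omega(N^{\beta-1})$, we conclude that
$$Q=\Omega(mN^2/\gamma^2)=\Omega(mN^{\beta+1})=\widetilde\Omega(m\epsilon^{-2-2/\beta}).\qquad\square$$

### Proof of Proposition 4

**Upper bound.** Since $\mathcal L_\beta\subset\mathcal L_2$ for $\beta>2$, we may assume $\beta\le2$. For $\beta=1$, let $\ell'$ denote a subgradient. Take $P$ from Lemma 5 with $k=\lceil2\Lambda/h^2\rceil$ landmarks. With probability at least $1-\epsilon^2$, we have $\|(I-P)v\|_{L^2}\le h\|v\|$ for all $v$. Condition on this event.

Starting at $f_1=0$, perform $T=\lceil\epsilon^{-2}\rceil$ updates
$$f_{t+1}=f_t-\epsilon\,a_t\phi(\mathbf x_t),\qquad a_t=\ell'\big((Pf_t)(\mathbf x_t),y_t\big).$$
By (2), this needs only $Tk+k^2=\widetilde O(\epsilon^{-2-2/\beta})$ evaluations.

Let $f^*$ attain $V$. Expanding the loss around $(Pf_t)(\mathbf x_t)$ gives
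$$\ell(f_t(\mathbf x_t),y_t)-\ell(f^*(\mathbf x_t),y_t)\le a_t\,(f_t-f^*)(\mathbf x_t)+2|(f_t-Pf_t)(\mathbf x_t)|^\beta .$$
Given $f_t$, the last term has mean at most $2\epsilon\|f_t\|^\beta\le2\epsilon(3+2\|f_t-f^*\|^2)$. With $r_t=\mathrm E\|f_t-f^*\|^2$, we obtain
$$r_{t+1}\le(1+8\epsilon^2)r_t-2\epsilon\big(\mathrm E\,\bar\ell(f_t)-V\big)+13\epsilon^2 .$$
Multiply by $(1+8\epsilon^2)^{-t}$ and sum over $t\le T$. These weights sum to $\Omega(\epsilon^{-2})$, and $r_1\le1$. By convexity, the weighted average of the iterates has expected excess risk $O(\epsilon)$. Its norm is always $O(1/\epsilon)$, so the excluded event adds only $O(\epsilon)$.

**Lower bound.** Let $N$ be large and even, let $\gamma=1/(4\sqrt N)$, and draw $s\in\{\pm1\}^N$ uniformly. Use an orthonormal basis $e_j,e_j'$, $j\in[N]$. With probability $1/2$, an example is a signal with $\theta=\gamma s$. Otherwise it is public, with feature $\pm(e_j-e_j')/\sqrt2$ for a uniform index and sign.

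All labels equal $1$. Multiplying each feature and its label by a common random sign gives an equivalent instance with balanced labels.

Write $f=\sum_j(p_je_j+q_je_j')$ and $\psi(z)=\log\cosh(z/2)$. The logistic risk is
$$\bar\ell(f)=\log2+\frac1{2N}\sum_j\Big[\psi(p_j)-\frac{\gamma s_jp_j}2+\psi\Big(\frac{p_j-q_j}{\sqrt2}\Big)\Big].$$
Its global minimizer has $p_j=q_j=2s_j\operatorname{artanh}\gamma$ and lies in the unit ball. There, each bracket is at most $-\gamma^2/2$.

If $s_jq_j\le0$, the $j$th bracket is at least
$$\min_{p\ge0}\big\{\psi(p)+\psi(p/\sqrt2)-\gamma p/2\big\}=-(1+o(1))\,\gamma^2/3 .$$
Hence every $f$ satisfies
$$\bar\ell(f)-V\ge\frac{\gamma^2}{14N}\,\#\{j:s_jq_j\le0\}.$$

In a kernel expansion, $q_j$ depends only on public examples and their coefficients. It is therefore determined by what the helped algorithm sees. By Lemma 9, the KL divergence between its observations before and after flipping $s_j$ is at most $3\gamma^2$ times the expected number of examples opened at address $j$.

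Suppose $Q\le N^3/3$. By Lemma 9, Pinsker's inequality and Jensen's inequality, the corresponding total variation distance, averaged over $j$ and $s$, is at most $\sqrt{12\gamma^2Q}/N\le1/2$. So in expectation at least $N/4$ indices have $s_jq_j\le0$. The expected excess risk is then at least $\gamma^2/56=1/(896N)$. Taking the largest even $N<1/(896\epsilon)$ proves the claim. □
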